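# UNIFORM CONSISTENCY IN THE GENERAL LINEAR MODEL: A NECESSARY AND SUFFICIENT CONDITION, AND THE BEHAVIOR OF *M*-ESTIMATORS IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

Let $Y=X\beta+R$ be a linear model with i.i.d. errors and a fixed $n\times p$ design having rows $x_i'$ and ordered leverages $h_{(1)}\ge\dots\ge h_{(n)}$. Suppose that the error density has a subgaussian score, as the normal, logistic and Cauchy densities do. We show that some estimator satisfies $\max_i|x_i'(\tilde\beta-\beta)|\to_p0$, uniformly in $\beta$, if and only if $\max_kh_{(k)}\log(k+1)\to0$. Portnoy's condition $p(\log p)/n\to0$ is therefore necessary for every design, and sufficient for every nearly balanced one.

Under the leverage condition and a regularity condition on $\psi$ and the errors, the *M*-estimator differs from a normal vector by a term that is negligible in every norm. Without symmetry this requires a nonrandom correction that depends on the error law. For subgaussian scores we also obtain the exact asymptotic minimax risk in every norm, with truncated loss. If the errors are Lipschitz functions of normal variables, the last two results hold under a weaker design condition, which in Portnoy's regression case requires only $p/n\to0$.

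*Key words and phrases.* *M*-estimators, leverage, uniform consistency, asymptotic minimax risk, information inequality, Bernoulli processes.

## 1. Introduction

For each $n$, let

$$Y_i=x_i'\beta+R_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the design matrix $X$ is nonrandom and has rank $p=p_n$, and the $R_i$ are independent with a fixed distribution $F$. We study roots $\hat\beta$ of

$$\sum_{i=1}^nx_i\,\psi(Y_i-x_i'\hat\beta)=b,\tag{1.2}$$

where $b$ is a nonrandom vector. The classical *M*-estimator has $b=0$. An estimator $\tilde\beta$ is called *uniformly consistent* if, for every $\varepsilon>0$,

$$\sup_\beta P_\beta\{\max_i|x_i'(\tilde\beta-\beta)|>\varepsilon\}\to0 .$$

This property says that all the residuals may be treated as the errors.

Huber (1973) began the study of (1.2) with growing $p$. Portnoy (1984) sought to bring the growth condition as close as possible to $p/n\to0$, and treated regression and analysis of variance separately. Assuming $p(\log p)/n\to0$, he proved norm consistency for designs resembling a sample from a smooth distribution, and uniform consistency for the one-way layout. For regression designs he announced uniform consistency and a normal approximation when $(p\log p)^{3/2}/n\to0$; see Portnoy (1985). Mammen (1989) obtained expansions for arbitrary designs whose largest leverage $h$ satisfies $hn^{1/3}(\log n)^{2/3}\to0$, and He and Shao (2000) treated general losses.

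When $p$ is proportional to $n$, El Karoui et al. (2013) and Donoho and Montanari (2016) described the Euclidean error for Gaussian designs. Lei, Bickel and El Karoui (2018) proved normality of single coordinates for strongly convex losses and a class of fixed designs. These papers do not determine which designs permit uniform consistency, or how small the largest error can be made.

We answer both questions, with no distinction between regression and analysis of variance. Let $h_{(1)}\ge\dots\ge h_{(n)}$ be the ordered diagonal elements of $X(X'X)^{-1}X'$. If the score of $F$ is subgaussian, a uniformly consistent estimator exists if and only if

$$\max_kh_{(k)}\log(k+1)\to0\tag{1.3}$$

(Theorem 6.1). The off-diagonal elements play no part. If (1.3) holds and the model has an intercept, a single estimator is uniformly consistent for every $F$ with unique median zero (Theorem 6.2).

These facts follow from two results about an arbitrary seminorm $N$, which may change with $n$. Let $G\sim\mathscr N(0,(X'X)^{-1})$. Theorem 3.4 gives a root and a coupling such that

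$$N(\hat\beta-\beta-\sigma G)=o_p(EN(G)),\qquad\sigma^2=E\psi^2(R)/(E\psi'(R))^2 .\tag{1.4}$$

It assumes the regularity conditions A1 and A2 of Section 2, which allow redescending $\psi$ and errors without moments. Here $b=0$ if $\psi$ is odd and $F$ is symmetric. The design must satisfy (1.3), or only the weaker condition D2 if the errors are Lipschitz functions of normal variables. Portnoy's regression conditions imply D2 as soon as $p/n\to0$.

Theorem 5.3 is the converse, for subgaussian scores. In no design can an estimator have error of smaller order than $EN(G)$. Under D2, no estimator improves on $\mathscr I^{-1/2}EN(G)$, where $\mathscr I$ is the Fisher information. This extends the minimax bound of Hájek (1972), for norm losses, to growing dimension.

The proof of (1.4) uses no expansion. We minimize over a convex set obtained from the theorem of Bednorz and Latała (2014) on Bernoulli processes. We then show that the constraint is inactive, and that the remainder has a small Lipschitz constant. Writing the errors as functions of normal variables follows Lei, Bickel and El Karoui (2018), and the coupling uses the martingale method of Eldan, Mikulincer and Zhai (2020). The converse rests on an information inequality for arbitrary norms (Lemma 5.1).

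## 2. Conditions and notation

Replacing $X$ by $X(X'X)^{-1/2}$ only reparametrizes the model. Unless stated otherwise, we therefore assume $\sum x_ix_i'=I$. Then $G\sim\mathscr N_p(0,I)$ and the leverages are $h_i=|x_i|^2$. Put $h=\max h_i$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $C$ for absolute constants. For a seminorm $N$ on a Euclidean space, $\bar N$ is its mean under the standard normal law. The $\varepsilon_i$ are independent random signs, and $Z=(Z_1,\dots,Z_n)$ is standard normal. We take $R_i=q(Z_i)$, where $q=F^{-1}\circ\Phi$, and enlarge the probability space when necessary.

*Conditions on $X$.* Define

$$\theta=\max_kh_{(k)}\log(k+1),\qquad s=E\Big\|\sum\varepsilon_ix_ix_i'\Big\|,\qquad w=E\max_i|x_i'G| .$$

**D1:** $\theta\to0$.

**D2:** $s\to0$.

Condition D2 says that a random half of the sample carries about half of the information in every direction. Section 4 shows that D1 is equivalent to $w\to0$ and implies D2.

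*Conditions on $\psi$ and $F$.*

**A1:** $\psi$ is Lipschitz, and is continuously differentiable outside a finite set of $F$-measure zero, on which we put $\psi'=0$. Also $E\psi(R)=0$ and $d=E\psi'(R)>0$.

**A2:** There are $L<\infty$ and $\delta_0\in(0,\infty]$ such that $z\mapsto\psi(q(z)-u)$ is $L$-Lipschitz for every real $u$ with $|u|\le\delta_0$.

For Lipschitz $\psi$, A2 holds in two main cases.

(i) It holds with finite $\delta_0$ if $\psi'$ vanishes outside a compact set and $F$ dominates a positive multiple of Lebesgue measure on a neighborhood of that set. Indeed, for $z<z'$ the increment of $\psi(q(\cdot)-u)$ is then bounded by a constant times the $F$-measure of $(q(z),q(z'))$, and this measure is at most $\Phi(z')-\Phi(z)$. This covers the $\psi$ functions of Huber, Hampel and Tukey under a normal law with arbitrary contamination.

(ii) It holds with $\delta_0=\infty$ if $q$ is Lipschitz, for example when $F$ is a finite mixture of normal laws.

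The lower bounds use a condition on $F$ alone.

**A3:** $F$ has an absolutely continuous density $f$, and the score $\psi_0=-f'/f$ satisfies $E\exp\{a\psi_0^2(R)\}<\infty$ for some $a>0$.

We then put $\mathscr I=E\psi_0^2(R)$. Finite normal mixtures and the logistic, double exponential and Student laws satisfy A3.

*Standard facts.* We use symmetrization, the contraction principle, and the inequalities of Sudakov and Sudakov–Fernique; see Ledoux and Talagrand (1991). Jensen's inequality gives $h\le s$, and clearly $s\le1$. If the $\xi_i$ are independent and $|\xi_i|\le B$, then

$$E\Big\|\sum(\xi_i-E\xi_i)x_ix_i'\Big\|\le2Bs.\tag{2.1}$$

By Jensen's inequality and the Gaussian Poincaré inequality, every seminorm satisfies

$$N(x)\le\sqrt{\pi/2}\,\bar N|x|,\qquad EN\Big(\sum\varepsilon_ix_i\Big)\le\sqrt{\pi/2}\,\bar N,\qquad EN(G)^2\le3\bar N^2.\tag{2.2}$$

## 3. The normal approximation in every norm

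We identify a set $A\subset\mathbb R^n$ with the event $\{Z\in A\}$.

**LEMMA 3.1.** *Suppose that $P(A)\ge\frac12$ and that $\Psi:A\to\mathbb R^m$ is $\lambda$-Lipschitz. Then, for every seminorm $N$ on $\mathbb R^m$,*

$$E\big[N\big(\Psi(Z)-E[\Psi(Z)\mid A]\big)^2\,1_A\big]\le C\lambda^2\bar N^2 .$$

PROOF. By Kirszbraun's theorem, $\Psi$ extends to a $\lambda$-Lipschitz map on $\mathbb R^n$. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that, for convex $\phi$ and an independent copy $\tilde Z$ of $Z$,

$$E\phi(\Psi(Z)-E\Psi(Z))\le E\phi\big(\tfrac\pi2D\Psi(Z)\tilde Z\big).$$

Given $Z$, the vector $D\Psi(Z)\tilde Z$ is centered normal with covariance at most $\lambda^2I$. Taking $\phi=N^2$ and using (2.2) gives $EN(\Psi-E\Psi)^2\le C\lambda^2\bar N^2$. Finally, $N(E[\Psi\mid A]-E\Psi)\le2EN(\Psi-E\Psi)$. □

The next lemma supplies a seminorm $\nu$ with two properties. When $\nu(\beta)$ is small, the rows at which $x_i'\beta$ is large carry little information. Moreover, $\nu$ is small at every centered Lipschitz function of $Z$.

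**LEMMA 3.2.** *There is a seminorm $\nu$ on $\mathbb R^p$, depending only on $X$, such that for all $\beta$ and all $\delta>0$,*

$$\Big\|\sum_{i:\,|x_i'\beta|>\delta}x_ix_i'\Big\|\le Cs+\nu(\beta)/\delta.\tag{3.1}$$

*If $P(A)\ge\frac12$, $\Psi:A\to\mathbb R^p$ is $\lambda$-Lipschitz and $E[\Psi(Z)\mid A]=0$, then*

$$E[\nu(\Psi(Z))1_A]\le C\lambda\sqrt s.\tag{3.2}$$

PROOF. Bednorz and Latała (2014, Theorem 1.1) proved that every bounded $\mathscr T\subset\mathbb R^n$ is contained in a sum $\mathscr T_1+\mathscr T_2$ with

$$\sup_{t\in\mathscr T_1}\sum|t_i|+E\sup_{t\in\mathscr T_2}t'Z\le C\,E\sup_{t\in\mathscr T}\sum\varepsilon_it_i .$$

Apply this to $\mathscr T=\{((x_i'u)^2)_{i\le n}:|u|\le1\}$, for which the right side is at most $Cs$. Discard the elements of $\mathscr T_2$ that are not needed. The remaining ones have $\ell_1$ norm at most $1+Cs$. Since $0\in\mathscr T$, one of them has $\ell_1$ norm at most $Cs$.

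Put

$$\mu(y)=\sup_{t\in\mathscr T_2}\Big|\sum|t_i|y_i\Big|,\qquad\nu(\beta)=\sup_{t\in\mathscr T_2}\sum|t_i||x_i'\beta| .$$

The Sudakov–Fernique inequality gives $E\sup_{\mathscr T_2}\sum|t_i|Z_i\le Cs$. Because $\mathscr T_2$ has an element of length at most $Cs$, it follows that $\bar\mu\le Cs$.

For $|u|\le1$, write $((x_i'u)^2)_i=t^{(1)}+t^{(2)}$ with $t^{(j)}\in\mathscr T_j$. Summing over the $i$ with $|x_i'\beta|>\delta$ gives (3.1).

For (3.2), consider the $\lambda$-Lipschitz map $y(z)=(|x_i'\Psi(z)|)_{i\le n}$, and put $m=E[y(Z)\mid A]$. Lemma 3.1, applied to $\Psi$ and $|x_i'\cdot|$, gives $m_i\le C\lambda\sqrt h$. Hence $\mu(m)\le C\lambda\sqrt s$. Applied to $y$ and $\mu$, the same lemma gives $E[\mu(y-m)1_A]\le C\lambda s$. Since $\nu(\Psi)=\mu(y)$, (3.2) follows. □

If $s$ is small enough then $\nu$ is a norm. Indeed, for $\beta\ne0$ the left side of (3.1) equals 1 when $\delta$ is small.

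**LEMMA 3.3.** *Let $g:\mathbb R\to\mathbb R$ be $\lambda$-Lipschitz, with $Eg(Z_1)=0$ and $Eg^2(Z_1)=v$. There is a standard normal vector $G$ such that, for every seminorm $N$,*

$$EN\Big(\sum x_ig(Z_i)-\sqrt v\,G\Big)\le C\lambda s^{1/4}\bar N .$$

PROOF. We may assume $v>0$. Let $Z=B(1)$ for an $n$-dimensional Brownian motion $B$. Itô's formula gives

$$g(Z_i)=\int_0^1a_i(t)\,dB_i(t),\qquad a_i(t)=E[g'(Z_i)\mid B_i(t)] .$$

For each $t$, the $a_i(t)$ are i.i.d. and bounded by $\lambda$. Put $\gamma_t=Ea_1^2(t)$ and $\Gamma_t=\sum a_i^2(t)x_ix_i'$.

Choose a measurable polar decomposition $X'\operatorname{diag}(a_i(t))=\Gamma_t^{1/2}O_t$ with $O_tO_t'=I$. Then $W=\int O\,dB$ is a $p$-dimensional Brownian motion. Since $\int_0^1\gamma_t\,dt=v$, we can define $G$ by $\sqrt vG=\int_0^1\sqrt{\gamma_t}\,dW$. The vector to be bounded is

$$\Delta=\int_0^1D_t\,dW,\qquad D_t=\Gamma_t^{1/2}-\sqrt{\gamma_t}\,I .$$

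We have $\|D_t\|^2\le\|\Gamma_t-\gamma_tI\|\le\lambda^2$. Put $\tau_t=\int_0^t\|D_u\|^2du$. By (2.1), $E\tau_1\le2\lambda^2s$.

Suppose that a symmetric integrand $D$ satisfies $\tau_1\le c$ surely. With independent copies $\tilde W$ and $\tilde G$, form

$$\int_0^1D\,dW+\int_0^1(\|D\|^2I-D^2)^{1/2}d\tilde W+(c-\tau_1)^{1/2}\tilde G .$$

The first two terms are the final value of a continuous martingale with covariation $\tau_tI$. The exponential martingale therefore shows that the whole sum is $\mathscr N(0,cI)$. The last two terms have conditional mean zero given $B$. By Jensen's inequality,

$$EN\Big(\int D\,dW\Big)^2\le3c\bar N^2 .$$

Apply this bound twice: to $D$ with $c=\lambda^2$, and to $D$ stopped when $\tau_t$ reaches $c=\lambda^2\sqrt s$. The stopped integral equals $\Delta$ outside an event of probability at most $2\sqrt s$. The Cauchy–Schwarz inequality on that event completes the proof. □

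**THEOREM 3.4.** *Assume* A1, A2 *and* D2. *If $\delta_0<\infty$, assume also that $w\to0$. Then there are nonrandom vectors $b$, numbers $\epsilon_n\to0$, events $A_n$ with $P(A_n)\to1$, and standard normal vectors $G$ with the following property. On $A_n$, equation* (1.2) *has a root $\hat\beta$, and for every seminorm $N$,*

$$E\big[N(\hat\beta-\beta-\sigma G)\,1_{A_n}\big]\le\epsilon_n\,EN(G).\tag{3.3}$$

*The vector $b$ depends only on $X$, $\psi$ and $F$. If $\psi$ is odd and $F$ is symmetric about zero, then $b=0$.*

By Theorem 4.1 below, D1 implies both hypotheses on the design.

PROOF. Take the true parameter to be zero and $n$ large. Let $B_0$ be the Lipschitz constant of $\psi$. Every $o(1)$ below is nonrandom and does not depend on $N$. Put

$$g(z,u)=\psi(q(z)-u),\qquad\Lambda_z(\beta)=\sum x_ig(z_i,x_i'\beta),\qquad S(z)=\Lambda_z(0).$$

With $\delta=s^{1/6}$, define

$$K_0=\{\beta:\nu(\beta)\le s^{1/3}\},\qquad K=\{\beta\in K_0:\max_i|x_i'\beta|\le\delta_0\}.$$

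Both sets are compact, convex, symmetric neighborhoods of zero.

For a set $J$ of indices, write $[J]=\|\sum_{i\in J}x_ix_i'\|$. Then $|\sum_{i\in J}a_ix_i|\le[J]^{1/2}|a|$ for every $a\in\mathbb R^n$. By (3.1), the set $J(\beta)=\{i:|x_i'\beta|>\delta\}$ satisfies $[J(\beta)]\le Cs^{1/6}$ for all $\beta\in K_0$.

*Step 1: estimates for $\Lambda$.* For real $z$, let $\omega_\delta(z)$ be the larger of

$$\sup_{u\ne v\in[-\delta,\delta]}\Big|\frac{g(z,u)-g(z,v)}{v-u}-\psi'(q(z))\Big|$$

and

$$\sup_{|u|\le\delta,\ y\ne z}\frac{|g(z,u)-g(z,0)-g(y,u)+g(y,0)|}{|z-y|}.$$

For almost every $z$, the monotone function $q$ is differentiable at $z$, and $\psi$ is continuously differentiable near $q(z)$. At such $z$, the first supremum tends to zero with $\delta$.

So does the second. If $|z-y|\ge\sqrt\delta$, the ratio is at most $2B_0\sqrt\delta$. If $|z-y|<\sqrt\delta$ and $\delta$ is small, then $|q(z)-q(y)|\le(q'(z)+1)|z-y|$. The numerator is the absolute value of the integral of $\psi'(r-u)-\psi'(r)$ between $q(y)$ and $q(z)$, and this integrand is uniformly small.

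We may therefore choose $\kappa=\kappa_n\to0$ with $P\{\omega_\delta(Z_1)>\kappa\}\le\kappa$. For $z\in\mathbb R^n$ put $J^*(z)=\{i:\omega_\delta(z_i)>\kappa\}$, and define

$$A=\Big\{z:\ \Big\|\sum\psi'(q(z_i))x_ix_i'-dI\Big\|\le\sqrt s,\quad[J^*(z)]\le\kappa+\sqrt s\Big\}.$$

By (2.1) and Markov's inequality, $P(A)\to1$.

Let $z\in A$ and $\beta,\gamma\in K_0$. Then

$$\Lambda_z(\gamma)-\Lambda_z(\beta)=M(\beta-\gamma),\qquad\|M-dI\|=o(1).\tag{3.4}$$

To see this, write $M=\sum m_ix_ix_i'$, where the $m_i$ are difference quotients of $\psi$. (If $x_i'\beta=x_i'\gamma$, put $m_i=\psi'(q(z_i))$.) All the $m_i$ are bounded by $B_0$. Outside $J=J^*(z)\cup J(\beta)\cup J(\gamma)$ they are within $\kappa$ of $\psi'(q(z_i))$. Hence $\|M-dI\|\le\sqrt s+\kappa+2B_0[J]=o(1)$.

Next let $z\in A$, $y\in\mathbb R^n$ and $\beta\in K$. Then

$$|\Lambda_z(\beta)-\Lambda_y(\beta)|\le L|z-y|,\tag{3.5}$$

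$$|\Lambda_z(\beta)-\Lambda_y(\beta)-S(z)+S(y)|\le o(1)|z-y|.\tag{3.6}$$

The first bound follows from A2. In the second, the coefficient of $x_i$ is always at most $2L|z_i-y_i|$ in absolute value. It is at most $\kappa|z_i-y_i|$ outside $J=J^*(z)\cup J(\beta)$. Thus (3.6) holds with the factor $\kappa+2L[J]^{1/2}$.

*Step 2: a centered constrained minimizer.* Let $Q_z$ be the function with gradient $-\Lambda_z$ and $Q_z(0)=0$. For $z\in A$ it is strongly convex on $K$, by (3.4). Hence $Q_z(\beta)+b'\beta$ has a unique minimizer $\beta^*(z)$ on $K$.

Consider

$$b\mapsto E\Big[\min_{\beta\in K}\{Q_Z(\beta)+b'\beta\}\ \Big|\ A\Big].$$

This function is concave. Since the minimizer is unique and $K$ is compact, it is differentiable, with gradient $E[\beta^*(Z)\mid A]$. It tends to $-\infty$ as $|b|\to\infty$, because $K$ is a neighborhood of zero. Choosing $b$ to maximize it, we obtain

$$E[\beta^*(Z)\mid A]=0.\tag{3.7}$$

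In the symmetric case take $b=0$. Then, up to null sets, $A=-A$ and $\beta^*$ is odd, so (3.7) holds.

Let $z,y\in A$, and put $\beta=\beta^*(z)$ and $\gamma=\beta^*(y)$. Adding the two first-order conditions for a constrained minimum gives

$$(\gamma-\beta)'(\Lambda_z(\beta)-\Lambda_y(\gamma))\le0.$$

By (3.4) and (3.5),

$$\tfrac d2|\gamma-\beta|^2\le(\gamma-\beta)'(\Lambda_z(\beta)-\Lambda_z(\gamma))\le(\gamma-\beta)'(\Lambda_y(\gamma)-\Lambda_z(\gamma))\le L|\gamma-\beta||z-y|.$$

Thus $\beta^*$ is $(2L/d)$-Lipschitz on $A$. Lemmas 3.1 and 3.2 now give

$$E[N(\beta^*)^21_A]\le C(L/d)^2\bar N^2,\qquad E[\nu(\beta^*)1_A]\le C(L/d)\sqrt s.\tag{3.8}$$

*Step 3: the constraint is inactive.* By (3.8), the event $A\cap\{\nu(\beta^*)\ge s^{1/3}\}$ has probability $O(s^{1/6})$. If $\delta_0<\infty$, the event $A\cap\{\max_i|x_i'\beta^*|\ge\delta_0\}$ has probability $O(w)$.

Let $A_n$ be the part of $A$ on which $\beta^*$ is interior to $K$. Then $P(A_n)\to1$, and on $A_n$ the vector $\hat\beta=\beta^*$ solves (1.2).

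*Step 4: the remainder.* Let $z,y\in A_n$, with $\beta$ and $\gamma$ as in Step 2. Since $\Lambda_z(\beta)=b=\Lambda_y(\gamma)$, (3.4) gives

$$M(\beta-\gamma)=\Lambda_z(\gamma)-\Lambda_y(\gamma).$$

Combine this with (3.6), with $\|M-dI\|=o(1)$, and with the Lipschitz bound on $\beta^*$. It follows that $\Delta=d\beta^*-S$ is $o(1)$-Lipschitz on $A_n$. By Lemma 3.1,

$$E\big[N(\Delta-E[\Delta\mid A_n])1_{A_n}\big]=o(1)\bar N.$$

From (3.7) and $ES=0$,

$$E[\Delta1_{A_n}]=-dE[\beta^*1_{A\setminus A_n}]+E[S1_{A_n^c}].$$

Lemma 3.1 gives $EN(S)^2\le CL^2\bar N^2$. Together with (3.8) and the Cauchy–Schwarz inequality, this shows that $N(E[\Delta1_{A_n}])\le CL\,P(A_n^c)^{1/2}\bar N$. Therefore

$$E[N(\hat\beta-S/d)1_{A_n}]=o(1)\bar N .$$

Lemma 3.3, applied to $\psi\circ q$, yields (3.3). □

**COROLLARY 3.5.** *Under the hypotheses of Theorem* 3.4, *the following hold with probability tending to one.*

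(a) *If $\psi$ is nondecreasing, then $\hat\beta$ is the only root of* (1.2).

(b) *In general, let $\check\beta$ be the root belonging to a nondecreasing function that also satisfies the hypotheses. Then $\hat\beta$ is the root of* (1.2) *nearest to $\check\beta$ in the norm $\nu$.*

*In either case $\hat\beta$ agrees, with probability tending to one, with a regression equivariant estimator.*

PROOF. By (3.4), $\hat\beta$ is the only root in $\beta+K_0$, and it is interior to that set. If $\psi$ is nondecreasing, the roots form a convex set, which proves (a). By (3.8), both $\nu(\hat\beta-\beta)$ and $\nu(\check\beta-\beta)$ are $O_p(\sqrt s)=o_p(s^{1/3})$. Any root at least as near to $\check\beta$ as $\hat\beta$ therefore lies in $\beta+K_0$, which proves (b). □

Three choices of $N$ give the conclusions considered by Portnoy. In the original coordinates, for any vectors $a=a_n\ne0$,

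$$\frac{a'(\hat\beta-\beta)}{(a'(X'X)^{-1}a)^{1/2}}\to_D\mathscr N(0,\sigma^2).$$

If $p\to\infty$, then $|X(\hat\beta-\beta)|^2/p\to_p\sigma^2$. Finally,

$$\max_i|x_i'(\hat\beta-\beta)|=\sigma\max_i|x_i'G|+o_p(w).\tag{3.9}$$

## 4. Conditions on the design matrix

The bound on $s$ in the next theorem is a dimension-free form of the inequality of Rudelson (1999), due to van Handel (2018). We include a short proof.

**THEOREM 4.1.** *For every design,*

$$s\le C\sqrt\theta,\qquad w\le C\sqrt\theta,\qquad\theta\le Cw^2+h\log(8/h),\qquad p(\log n)/n\le C\theta.\tag{4.1}$$

*Consequently* D1 *is equivalent to $w\to0$, and it implies both* D2 *and $p(\log n)/n\to0$.*

PROOF. Order the rows by decreasing length. Choose an orthonormal basis in which $x_k$ lies in the span of the first $k$ basis vectors, for each $k\le p$. In this basis let $\Theta=\operatorname{diag}(\log(j+1))_{j\le p}$. Then $x_k'\Theta x_k\le\theta$ for all $k\le n$. The matrices $U_k=\Theta^{1/2}x_kx_k'\Theta^{1/2}$ therefore satisfy $\sum U_k^2\preceq\theta\Theta$.

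For any fixed symmetric matrix $V$, Lieb's concavity theorem implies

$$E\operatorname{tr}\exp\Big(V+\lambda\sum\varepsilon_kU_k\Big)\le\operatorname{tr}\exp\Big(V+\tfrac12\lambda^2\sum U_k^2\Big);$$

see Tropp (2012). Take $\lambda=t/\theta$ and $V=-\lambda t\Theta$. If $\sum\varepsilon_kx_kx_k'$ has an eigenvalue at least $t$, the exponent on the left has a nonnegative eigenvalue. Hence

$$P\Big\{\Big\|\sum\varepsilon_kx_kx_k'\Big\|\ge t\Big\}\le2\sum_{j\ge1}(j+1)^{-t^2/(2\theta)}.$$

A union bound gives the same estimate for $P\{\max_k|x_k'G|\ge t\}$. Integration proves the first two inequalities.

For the third, fix $k$ with $\eta=h_{(k)}>0$, and put $u_i=x_i/|x_i|$ for $i\le k$. For each $i$,

$$\sum_{j\le k}(u_i'u_j)^2\le\eta^{-1}\sum_j(u_i'x_j)^2=\eta^{-1}.$$

Thus at most $4/\eta$ indices $j$ satisfy $u_i'u_j\ge\frac12$. A greedy selection yields at least $k\eta/4$ of the $u_i$ at mutual distances at least 1. Sudakov's inequality gives $\eta\log(k\eta/4)\le Cw^2$. Therefore

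$$\eta\log(k+1)\le Cw^2+\eta\log(8/\eta)\le Cw^2+h\log(8/h).$$

The fourth inequality follows from $p=\sum h_{(k)}\le\theta\sum_{k\le n}1/\log(k+1)$. For the final assertion, note that $h\le(\pi/2)w^2$. □

Call a design *nearly balanced* if $h=O(p/n)$. Since $\theta\le h\log(n+1)$, such a design satisfies D1 exactly when $p(\log n)/n\to0$. As Portnoy (1984) observes, this is equivalent to $p(\log p)/n\to0$. Complete layouts with equal replication are examples.

In the regression case, D2 needs no logarithm. The two hypotheses in the next theorem are consequences of Portnoy's conditions X1 and X2.

**THEOREM 4.2.** *Let the rows be in their original scale. Suppose that $X'X\succeq anI$ for a constant $a>0$, and that for each $\eta>0$ there is a constant $c$ such that, for all large $n$,*

$$\sup_{|y|=1}\sum(x_i'y)^2\,1\{|x_i'y|>c\}\le\eta n.$$

*If $p/n\to0$, then* D2 *holds.*

PROOF. Taking $\eta=1$ shows that $X'X\preceq BnI$ for a constant $B$, so that $\sum|x_i|^2\le Bnp$. For general $\eta$, the function $\min(t^2,c^2)$ is $2c$-Lipschitz. The contraction principle gives

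$$ans\le E\sup_{|y|=1}\Big|\sum\varepsilon_i(x_i'y)^2\Big|\le\eta n+4c\,E\Big|\sum\varepsilon_ix_i\Big|\le\eta n+4c\sqrt{Bnp}.$$

Thus $\limsup s\le\eta/a$ for every $\eta>0$. □

REMARK. Condition D2 is exactly what is needed for the matrix $\sum\psi'(R_i)x_ix_i'$ to be positive definite, with probability tending to one, for every pair $(\psi,F)$ satisfying A1 and A2. Sufficiency follows from (2.1). For necessity, let $F$ be uniform on $[-1,1]$, and let $\psi$ be odd, with slope $a+1$ on $[-\frac12,\frac12]$ and slope $a-1$ elsewhere. The matrix is then distributed as $aI+\sum\varepsilon_ix_ix_i'$, and $a>0$ is arbitrary.

## 5. Lower bounds for arbitrary estimators

The following lemma takes the place of the Cramér–Rao inequality. The mixing of two scores in its proof is the device of Stam (1959) and Blachman (1965), applied here to a seminorm.

**LEMMA 5.1.** *Let $T$ and $S$ be random vectors in $\mathbb R^p$, with $S$ integrable, such that*

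$$E\nabla\phi(T)=E[\phi(T)S]\tag{5.1}$$

*for all smooth bounded $\phi$ with bounded gradient. Let $G$ be standard normal and independent of $(T,S)$. Then, for every seminorm $N$, every $t_1>0$ and every measurable $\lambda:(0,t_1)\to[0,1]$,*

$$EN(T)\ge\sqrt{t_1}\,\bar N-\frac12\int_0^{t_1}EN\Big(\lambda(t)S+\frac{1-\lambda(t)}{\sqrt t}\,G\Big)dt.\tag{5.2}$$

*In particular, if $EN(T)<\infty$, then $EN(T)\,EN(S)\ge\frac12(EN(G))^2$.*

PROOF. Put $N_t(x)=EN(x+\sqrt tG)$, so that $\partial_tN_t=\frac12\nabla^2N_t$, where $\nabla^2$ is the Laplacian. Gaussian integration by parts gives

$$E\nabla^2N_t(T)=E[\nabla N(T+\sqrt tG)'G]/\sqrt t .$$

Applying (5.1) to each coordinate of $\nabla N_t$ gives

$$E\nabla^2N_t(T)=E[\nabla N(T+\sqrt tG)'S].$$

Average these identities with weights $1-\lambda(t)$ and $\lambda(t)$, and use the inequality $\nabla N(y)'a\le N(a)$. Integration over $t$ then bounds $EN_{t_1}(T)-EN(T)$ by the integral term in (5.2). Since $N_{t_1}$ is even and convex, $N_{t_1}(x)\ge N_{t_1}(0)=\sqrt{t_1}\bar N$. This proves (5.2). For the last statement, take $\lambda=1$ and optimize over $t_1$. □

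**LEMMA 5.2.** *Assume* A3, *and put $S_0=\sum x_i\psi_0(R_i)$.*

(a) *There is a constant $A_1$, depending only on $F$, such that $EN(S_0)\le A_1\bar N$ for all designs and all seminorms.*

(b) *Under* D2 *there are standard normal vectors $G_0$ such that $EN(S_0-\sqrt{\mathscr I}G_0)=o(1)\bar N$, uniformly in $N$.*

PROOF. The variable $\psi_0(R)$ has mean zero. By A3 and the quantile transformation, it is distributed as $g(Z_1)$, where $|g(z)|\le A_0(1+|z|)$ for a constant $A_0$. We may thus take $S_0=\sum x_ig(Z_i)$. Symmetrization and contraction give

$$EN(S_0)\le2A_0\,EN\Big(\sum\varepsilon_i(1+|Z_i|)x_i\Big),$$

and (a) follows from (2.2).

For (b), fix a small $\eta>0$. Choose a Lipschitz function $g_1$ with $|g_1(z)|\le A_0(1+|z|)$, such that $e=g-g_1$ satisfies $Ee^2(Z_1)\le\eta^3$. The standard deviation of $g_1(Z_1)$ is within $\eta$ of $\sqrt{\mathscr I}$. By Lemma 3.3 there is $G_0$ with

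$$EN\Big(\sum x_i(g_1(Z_i)-Eg_1)-\sqrt{\mathscr I}G_0\Big)\le(\eta+o(1))\bar N.$$

Define $z_\eta$ by $P\{|Z_1|>z_\eta\}=\eta$, so that $z_\eta\ge2$ for small $\eta$. We have $P\{|e(Z_1)|>\eta\}\le\eta$ and $|e(z)|\le2A_0(1+|z|)$. Therefore $|e(Z_1)|$ is stochastically smaller than

$$\eta+2A_0(1+|Z_1|)1\{|Z_1|>z_\eta\}\le\eta+|k(Z_1)|,$$

where $k(z)=6A_0\operatorname{sign}(z)(|z|-z_\eta/2)_+$. The function $k$ is odd and Lipschitz. Symmetrization, contraction and Lemma 3.3 give

$$EN\Big(\sum x_i(e(Z_i)-Ee)\Big)\le\big(3\eta+2(Ek^2(Z_1))^{1/2}+o(1)\big)\bar N .$$

Since $Ek^2(Z_1)\to0$ as $\eta\to0$, letting $\eta$ decrease slowly with $n$ proves (b). □

For a nonzero seminorm $N$, which may depend on $n$, define the truncated minimax risk

$$r_n(M)=\inf_{\tilde\beta}\sup_\beta E_\beta\min\Big\{\frac{N(\tilde\beta-\beta)}{EN(G)},\,M\Big\}.$$

The infimum is over all estimators. They may be randomized and may depend on $F$.

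**THEOREM 5.3.** *Assume* A3.

(a) *There is $c>0$, depending only on $F$, such that $r_n(1)\ge c$ for every design and every $N$.*

(b) *Under* D2, *$\lim_{M\to\infty}\liminf_nr_n(M)\ge\mathscr I^{-1/2}$.*

(c) *Suppose that* D1 *holds, or that* D2 *holds and $q$ is Lipschitz. Then $\limsup_nr_n(M)\le\mathscr I^{-1/2}$ for every $M$. This value is approached by roots of* (1.2) *that do not depend on $N$.*

PROOF. Scale $N$ so that $\bar N=1$, and fix an estimator. As in the van Trees inequality (Gill and Levit, 1995), give $\beta$ a smooth prior, here $\mathscr N(0,\tau^2I)$. Put

$$T=\tilde\beta-\beta,\qquad S=S_0-\beta/\tau^2,\qquad r=E\min\{N(T),M\}.$$

The maximum risk is at least $r$. The vector $S$ is the gradient in $\beta$ of the logarithm of the joint density of $(\beta,Y)$. Integration by parts in $\beta$, with the data and any randomization held fixed, proves (5.1) for all bounded Lipschitz $\phi$. Here $\nabla\phi(T)$ exists almost surely, because $T$ has a density.

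Put $\chi(x)=\min\{1,(2-2N(x)/M)_+\}$. Then

$$E\chi(T)\ge1-2r/M,\qquad E[\chi(T)N(T)]\le r,\qquad N(\nabla\chi)\le\pi/M.$$

The last bound uses the first inequality of (2.2) twice.

Reweight the probability by $\chi(T)/E\chi(T)$. Applying (5.1) to $\chi\phi$ shows that, under the new probability, (5.1) holds with $S$ replaced by $S-\nabla\chi(T)/\chi(T)$. Apply Lemma 5.1 under this probability, multiply by $E\chi(T)$, and use $\chi\le1$. The result is

$$r\ge\Big(1-\frac{2r}M\Big)\sqrt{t_1}-\frac12\int_0^{t_1}EN\Big(\lambda S_0+\frac{1-\lambda}{\sqrt t}G\Big)dt-\frac{t_1}2\Big(\frac1\tau+\frac\pi M\Big).\tag{5.3}$$

(If $E\chi(T)=0$, then $r=M$ and (5.3) is trivial.)

For (a), take $\lambda=M=\tau=1$ and $\sqrt{t_1}=a=(A_1+1+\pi)^{-1}$. By Lemma 5.2(a), $r(1+2a)\ge a/2$. Hence $r\ge a/3$.

For (b), take $\lambda(t)=(1+\mathscr It)^{-1}$. By Lemma 5.2(b), the integrand in (5.3) is at most

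$$\big(\lambda^2\mathscr I+(1-\lambda)^2/t\big)^{1/2}+o(1)=(t+\mathscr I^{-1})^{-1/2}+o(1).$$

Letting $\tau\to\infty$, and then $n\to\infty$, we obtain

$$\Big(1+\frac{2\sqrt{t_1}}M\Big)\liminf_nr_n(M)\ge\mathscr I^{-1/2}+\sqrt{t_1}-\sqrt{t_1+\mathscr I^{-1}}-\frac{\pi t_1}{2M}.$$

Now let $M\to\infty$, and then $t_1\to\infty$.

For (c), approximate $\psi_0$ in $L^2(F)$ by a smooth function with compact support in the open set $\{f>0\}$, and subtract its mean. Call the result $\psi$. Since $E\psi'(R)=E\psi(R)\psi_0(R)$, condition A1 holds and $\sigma$ can be made arbitrarily close to $\mathscr I^{-1/2}$. Condition A2 holds by case (i) of Section 2, and with $\delta_0=\infty$ if $q$ is Lipschitz.

A nondecreasing function satisfying the same hypotheses also exists. Take it linear on a short closed interval inside $\{f>0\}$, constant on either side, and centered. By Corollary 3.5(b) and (3.3), there is an equivariant estimator whose risk is at most $\sigma+o(1)$. □

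## 6. Uniform consistency

**THEOREM 6.1.** *Assume* A3. *For any sequence of designs, the following are equivalent.*

(i) $\max_kh_{(k)}\log(k+1)\to0$.

(ii) *For every nondecreasing $\psi$ satisfying* A1 *and* A2, *there are nonrandom vectors $b$ for which* (1.2) *has a unique root with probability tending to one, and this root is uniformly consistent. If $\psi$ is odd and $F$ is symmetric about zero, one may take $b=0$.*

(iii) *A uniformly consistent estimator exists.*

*When these conditions hold, the root satisfies* (3.9). *Moreover, for $N(\beta)=\max_i|x_i'\beta|$, the lower and upper limits of $r_n(M)$ as $n\to\infty$ both tend to $\mathscr I^{-1/2}$ as $M\to\infty$.*

PROOF. Under (i), Theorem 4.1 gives $s\to0$ and $w\to0$. Then (ii) follows from Theorem 3.4 and Corollary 3.5. A function $\psi$ as in (ii) was exhibited in the proof of Theorem 5.3, so (ii) implies (iii).

Let $\tilde\beta$ be uniformly consistent. By Theorem 5.3(a), for each $\varepsilon>0$,

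$$c\le\varepsilon/w+\sup_\beta P_\beta\{\max_i|x_i'(\tilde\beta-\beta)|>\varepsilon\}.$$

Hence $\limsup w\le\varepsilon/c$. Thus $w\to0$, and (i) follows from Theorem 4.1. The last assertion is Theorem 5.3(b) and (c). □

For asymmetric errors, the estimator in (ii) uses $F$. If efficiency is not required, this can be avoided, and the regularity conditions on $F$ can be dropped.

**THEOREM 6.2.** *Suppose that* D1 *holds and that the column space of $X$ contains the constant vector. There is a randomized estimator, not depending on $F$, that is uniformly consistent for every $F$ with unique median zero.*

PROOF. Write the model as $Y_i=\alpha+x_i'\beta+R_i$, where now $\sum x_i=0$ and $\sum x_ix_i'=I$. The leverages decrease by $1/n$, so D1 still holds. We shall pair the observations so that their differences retain a fixed share of the information.

Take an expander graph on $\{1,\dots,n\}$ (Hoory, Linial and Wigderson, 2006). Its degrees are bounded by an absolute constant $D$. For an absolute $c_0>0$, it satisfies $\sum_{\{i,j\}}(y_i-y_j)^2\ge c_0\sum y_i^2$ whenever $\sum y_i=0$, the first sum being over the edges.

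For an edge $e=\{i,j\}$ with $i<j$, put $x_e=x_i-x_j$. Then

$$c_0I\preceq\sum_ex_ex_e'\preceq2DI.$$

The $k$th largest value of $|x_e|^2$ is at most $4h_{(\lceil k/D\rceil)}$. The design with rows $x_e'$ therefore satisfies D1, and hence D2.

Mark the edges independently with probability $\frac12$, and keep each marked edge that meets no other marked edge. The kept edges form a matching, and each edge is kept with probability at least $4^{-D}$. Since the degrees are bounded, the edges can be divided into a bounded number of classes, within each of which the indicators of being kept are independent. Apply (2.1) to each class. It follows that the sum of $x_ex_e'$ over the kept edges is within $o_p(1)$ of its mean.

For large $n$ we can thus fix a matching for which this sum is at least $c_1I$, where $c_1>0$ is absolute. The corresponding design again satisfies D1.

For each edge of this matching, form $Y_i-Y_j+\zeta_e$, with independent standard normal $\zeta_e$. These observations follow a linear model with rows $x_e'$. Their errors are i.i.d. and symmetric, with a positive continuous density. Huber's $\psi$ therefore satisfies A1 and A2, whatever $F$ may be.

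Apply Theorem 3.4 and Corollary 3.5 to this model, with $b=0$ and the seminorm $\max_{i\le n}|x_i'\cdot|$. The approximating normal vector has covariance at most $c_1^{-1}I$. Hence

$$\max_i|x_i'(\hat\beta-\beta)|=O_p(w)=o_p(1).$$

Finally, let $\hat\alpha$ be the median of the values $Y_i-x_i'\hat\beta$. Then $\hat\alpha-\alpha$ differs from the sample median of the $R_i$ by at most this maximum. The law of the estimation error does not depend on $(\alpha,\beta)$, so the estimator is uniformly consistent. □

REMARKS. (1) Under A3, Theorems 4.1 and 6.1 show that $p(\log p)/n\to0$ is necessary for uniform consistency, whatever the design and the estimator. For nearly balanced designs it is also sufficient. The rate that Portnoy found for the one-way layout is thus the exact rate for nearly balanced regression designs as well.

(2) In Theorem 5.3(a), condition A3 cannot be replaced by $\mathscr I<\infty$. If $f(r)=\cos^2(\pi r/2)$ on $[-1,1]$, any fit with all residuals in $[-1,1]$ has maximal error at most 2. On the other hand, (4.1) shows that $w\to\infty$ whenever $p(\log n)/n\to\infty$.

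(3) The approximation (3.3) is a first-order statement about norms, and does not assert closeness in total variation. We have not shown that D2 is necessary for it, or that D2 alone is sufficient when $\delta_0<\infty$. Nothing is claimed for discontinuous $\psi$, or for $b=0$ without symmetry, where the bias described by Huber (1973) enters.
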